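\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand*\de{\mathop{}\!\mathrm{d}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Bias Bound for Nadaraya--Watson\\
Kernel Regression under Lipschitz Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2020, Tosatto, Akrour and Peters gave an explicit bound on the bias of the
Nadaraya--Watson estimator for any bandwidth and dimension, under pointwise
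Lipschitz assumptions. We show that the whole bound can be read off one moment
generating function. The resulting proof evaluates one integral and needs no
auxiliary propositions. The formula printed in the original preprint is false.
We prove it with three corrections, under the original assumptions, and show by
counterexamples that none of the corrections can be omitted. As complements, we
determine the exact worst-case bias, and we recover the printed denominator of
the unbounded case for designs that are log-Lipschitz in the ordinary sense.
\end{abstract}

\section{Introduction}

Kernel regression \cite{nadaraya,watson} predicts a response by averaging the
observations near the query point. It often serves as a component of a larger
procedure, for instance in reinforcement learning \cite{ormoneit,nopg}. A
guarantee for such a procedure requires control of the regression error at the
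bandwidth actually used.

The classical expansion of the bias, due to Rosenblatt \cite{rosenblatt},
describes the limit of vanishing bandwidth and so gives no such control.
Tosatto, Akrour and Peters \cite[Theorems~2 and~3]{tap} proposed an inequality
for the Gaussian kernel at a fixed bandwidth. It requires only that the
regression function and the logarithm of the design be Lipschitz relative to
the query point. Their proof writes the bias as a ratio and estimates the two
integrands. It then evaluates the resulting terms one at a time. Seven
auxiliary propositions support it, including four integral formulas and a rule
for integrating a product times a sum.

We keep the ratio and the pointwise estimates, and replace the rest by one
observation. Let $Z(s)$ be the integral of $e^{s|\zvec-\xvec|}$ against the
kernel over a box, and let $L_f$ be the log-Lipschitz constant of the design.
Then every term of the bound has the form
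\[
 Z(-L_f),\qquad Z(0),\qquad Z(L_f)\qquad\text{or}\qquad Z'(L_f).
\]
Since $Z$ is a product over the coordinates, one univariate integral determines
all of them. No first moment has to be integrated, and the sum of products in
the bound is the product rule for $Z'$. Obtaining moments by differentiation is
a textbook device, and we claim only its use here. The complete proof is in
Appendix~\ref{app:main}.

The inequality as printed in \cite{tap} cannot be proved, because it is false:
a sign, the denominator and one region of integration are wrong. We list the
corrections in Section~\ref{sec:main} and give counterexamples in
Section~\ref{sec:examples}. The corrected sign and denominator already appear in
the whole-space formula of \cite[Theorem~2]{nopg}. There is also a journal
version \cite{tapj}, which to our recollection carries the original argument
over to other product kernels. We have not checked its formulas, and our
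comments on errors do not refer to it. Our argument covers such kernels too.

Two complements, neither needed for the main proof, show how far the corrected
bound can be improved. Theorem~\ref{theo:sharp} gives the best bound that the
assumptions allow, by the method of DeRobertis and Hartigan \cite{dh} for
intervals of measures. Theorem~\ref{theo:twopoint} restores the printed
denominator in the unbounded case under a stronger condition on the design.

\section{Preliminaries}

Let $(X_j,Y_j)$ be independent copies of $(X,Y)$. Here $X\in\R^d$ has density
$f_X$, the \textsl{design}, and $Y=m(X)+\epsilon$ for a measurable
\textsl{regression function} $m$. The noise is integrable with
$\EV[\epsilon\mid X]=0$, and its law may depend on $X$. Fix bandwidths
$h_1,\dots,h_d>0$ and a point $\xvec$. The Gaussian kernel and the estimator are
\[
 K(\zvec)=\prod_{i=1}^d\kappa_i(z_i),\qquad
 \kappa_i(u)=\frac{e^{-u^2/(2h_i^2)}}{h_i\sqrt{2\pi}},\qquad
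 \hat m_n(\xvec)=\frac{\sum_{j=1}^nK(X_j-\xvec)Y_j}{\sum_{j=1}^nK(X_j-\xvec)}.
\]
As in \cite{tap}, the \textsl{bias} is
\[
 b=\EV\Big[\lim_{n\to\infty}\hat m_n(\xvec)\Big]-m(\xvec),
\]
with the bandwidths held fixed. We recall the classical result for comparison
only.

\begin{theorem}[Small bandwidth \cite{rosenblatt}]
Let $d=1$. Let $m$ and $f_X$ be bounded, and twice continuously differentiable
near $x$, with $f_X(x)>0$. As $h\to0$,
\[
 b=h^2\left(\frac{m''(x)}{2}+\frac{m'(x)f_X'(x)}{f_X(x)}\right)+o(h^2).
\]
\end{theorem}

\section{Main Result}\label{sec:main}

We write $|\cdot|$ for the $L_1$-norm. A \textsl{box} is a set
$\cC=\prod_{i=1}^d(x_i-\tau_i^-,\,x_i+\tau_i^+)$ with
$\tau_i^\pm\in[0,\infty]$. The assumptions are those of \cite{tap}. They involve
constants $L_f,L_m\ge0$ and boxes with
$\xvec\in\cG\subseteq\cD\subseteq\Upsilon$.

\begin{itemize}
\item[\textbf{A1.}] The design $f_X$ is a density on $\Upsilon$, and $m$ is
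 defined on $\Upsilon$.
\item[\textbf{A2.}] For $\zvec\in\cD$ we have $f_X(\zvec)>0$ and
 $|\log f_X(\zvec)-\log f_X(\xvec)|\le L_f|\zvec-\xvec|$.
 For $\zvec\in\Upsilon\setminus\cD$ we have $f_X(\zvec)\le f_X(\xvec)$.
\item[\textbf{A3.}] For $\zvec\in\cG$ we have
 $|m(\zvec)-m(\xvec)|\le L_m|\zvec-\xvec|$.
\end{itemize}

\begin{definition}[Generating function of a box]
For a box $\cC$ and $s\in\R$, let
\[
 Z_\cC(s)=\int_\cC e^{s|\zvec-\xvec|}K(\zvec-\xvec)\de\zvec .
\]
\end{definition}

The closed form of the bound uses the functions
\begin{equation}\label{eq:zeta}
 \zeta_{\cC,i}(s)=e^{s^2h_i^2/2}\sum_{\pm}
 \left[\erf\left(\frac{\tau_i^\pm-sh_i^2}{h_i\sqrt2}\right)
      +\erf\left(\frac{sh_i}{\sqrt2}\right)\right].
\end{equation}
Since $\erf'(u)=2e^{-u^2}/\sqrt\pi$, their derivatives are
\begin{equation}\label{eq:dzeta}
 \zeta_{\cC,i}'(s)=h_i\sqrt{\frac2\pi}\,\sum_\pm
 \left(1-e^{s\tau_i^\pm-(\tau_i^\pm)^2/(2h_i^2)}\right)+sh_i^2\,\zeta_{\cC,i}(s).
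\end{equation}
Terms with $\tau_i^\pm=\infty$ are read as limits.

\begin{theorem}[Bounded regression function]\label{theo:bounded}
Assume A1--A3 and $|m(\yvec)-m(\zvec)|\le M<\infty$ for all
$\yvec,\zvec\in\Upsilon$. Let $\cF\subseteq\cG$ be any box and let $\cE=\cD$.
Then
\begin{equation}\label{eq:main}
 |b|\le\frac{L_mZ_\cF'(L_f)+M\big(Z_\cE(L_f)-Z_\cF(L_f)+1-Z_\cE(0)\big)}
            {Z_\cD(-L_f)},
\end{equation}
and the right-hand side equals
\begin{equation}\label{eq:explicit}
 \frac{L_m\sum\limits_{k}\zeta_{\cF,k}'(L_f)\prod\limits_{i\ne k}\zeta_{\cF,i}(L_f)
 +M\Big(\prod\limits_i\zeta_{\cE,i}(L_f)-\prod\limits_i\zeta_{\cF,i}(L_f)
 +2^d-\prod\limits_i\zeta_{\cE,i}(0)\Big)}
 {\prod_i\zeta_{\cD,i}(-L_f)}.
\end{equation}
If $f_X\le f_X(\xvec)$ on $\cD\setminus\cG$, the same holds with $\cE=\cG$.
\end{theorem}

When the Lipschitz conditions hold on the whole domain, $M$ is not needed.

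\begin{theorem}[Unbounded regression function]\label{theo:unbounded}
Assume A1--A3 with $\cG=\cD=\Upsilon$. Then
\[
 |b|\le\frac{L_mZ_\Upsilon'(L_f)}{Z_\Upsilon(-L_f)}
 =\frac{L_m\sum_k\zeta_{\Upsilon,k}'(L_f)\prod_{i\ne k}\zeta_{\Upsilon,i}(L_f)}
       {\prod_i\zeta_{\Upsilon,i}(-L_f)}.
\]
\end{theorem}

\paragraph{Relation to the printed statements.}
These are Theorems~2 and~3 of \cite{tap}, corrected. The quantities called
$\zeta$, ${\xi_A}_k$ and $\xi_C$ there correspond to $\zeta_{\cC,i}(L_f)$,
$L_m\zeta_{\cF,k}'(L_f)$ and $1-Z_\cE(0)$. We read the term
$\prod_i2{\xi_C}_i$ as $2^d\xi_C$, as at the end of the original proof. The
statement in \cite{tap} gives $\cF$ the half-widths $M/L_m$, while its proof
requires $\cF\subseteq\cG$; we allow every such box. The three corrections are
as follows.
\begin{itemize}
\item[(a)] \textsl{The sign.} The printed ${\xi_A}_k$ subtracts the last term of
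 \eqref{eq:dzeta}. It must be added, as it is in Proposition~6 of \cite{tap}.
\item[(b)] \textsl{The denominator.} The printed denominator is $\prod_i\Psi_i$,
 where
 \[
  \Psi_i=2\int_{-\delta_i^-}^{\delta_i^+}e^{-L_fu}\kappa_i(u)\de u
 \]
 and $\delta_i^\pm$ are the half-widths of $\cD$. The exponent must be
 $-L_f|u|$, which gives $\zeta_{\cD,i}(-L_f)$.
\item[(c)] \textsl{The region.} The printed bound always takes $\cE=\cG$. Its
 proof uses $f_X\le f_X(\xvec)$ outside $\cG$, but A2 provides this only outside
 $\cD$.
\end{itemize}

\paragraph{Complements.}
To describe the best possible bound, define three functions on $\Upsilon$:
\[
 \rho(\zvec)=\begin{cases}\min(L_m|\zvec-\xvec|,M)&\zvec\in\cG,\\
                          M&\zvec\notin\cG,\end{cases}
 \qquad
 \big(r_-(\zvec),r_+(\zvec)\big)=
 \begin{cases}\big(e^{-L_f|\zvec-\xvec|},e^{L_f|\zvec-\xvec|}\big)&\zvec\in\cD,\\
              (0,1)&\zvec\notin\cD.\end{cases}
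\]
In the setting of Theorem~\ref{theo:unbounded}, take $M=\infty$. Write
$u^+=\max(u,0)$.

\begin{theorem}[Worst-case bias]\label{theo:sharp}
Fix the boxes, bandwidths and constants in Theorem~\ref{theo:bounded} or
Theorem~\ref{theo:unbounded}, and suppose that some design satisfies A1--A2. The
supremum of $|b|$ over all $(f_X,m)$ satisfying the hypotheses is the unique zero
$t^*$ of
\[
 H(t)=\int_\Upsilon\big[(\rho-t)^+r_+-(t-\rho)^+r_-\big](\zvec)\,
 K(\zvec-\xvec)\de\zvec .
\]
\end{theorem}

Thus any valid repair of the printed formula in terms of the same data is at
least $t^*$. The next result applies, for example, to Laplace, Cauchy, uniform
and Pareto designs.

\begin{theorem}[Log-Lipschitz design]\label{theo:twopoint}
In the setting of Theorem~\ref{theo:unbounded}, suppose that
$|\log f_X(\yvec)-\log f_X(\zvec)|\le L_f|\yvec-\zvec|$ for all
$\yvec,\zvec\in\Upsilon$. Then
\[
 |b|\le L_m\sum_{k=1}^d\frac{\zeta_{\Upsilon,k}'(L_f)}{\Psi_k}.
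\]
\end{theorem}

Since $\Psi_i\le\zeta_{\Upsilon,i}(L_f)$, Theorem~3 of \cite{tap} therefore holds
for these designs with only the sign corrected. All proofs are in the Appendix.

\section{Examples}\label{sec:examples}

We show that each correction is needed even after the other two are made.
Throughout, $d=1$, $h=1$, $x=0$, there is no noise, and $N$ is a standard normal
variable. Numerators and denominators are scaled as in \eqref{eq:main}.

\paragraph{(a) The sign.}
Take the uniform design on $\Upsilon=\cD=\cG=\cF=(-1,1)$, with $m=0$ and
$L_f=L_m=M=1$. With the printed sign, the numerator in either theorem is at most
\[
 \sqrt{2/\pi}\,(1-\sqrt e)+\PR(|N|\ge1)<-0.51+0.32<0 .
\]
The claimed bound on $|b|$ is therefore negative.

\paragraph{(b) The denominator.}
Take $\Upsilon=\cD=\cG=(-\infty,1)$ and $\cF=(-20,1)$, with $L_f=10$, $L_m=1$,
$M=20$ and $m(z)=\min(|z|,20)$. Let $f_X$ be proportional to the function $r$
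that equals $e^{10|z|}$ on $(-16,-15)$ and $e^{-10|z|}$ on the rest of
$\Upsilon$. The weight $Kr$ has mass at least $e^{32}/\sqrt{2\pi}$ on
$(-16,-15)$ and at most $1$ elsewhere. The bias is the mean of $m$ under this
weight, by \eqref{eq:ratio} below, so $b>14$. The numerator in either theorem is
at most
\[
 e^{50}\,\EV|N+10|+e^{10}+20\le e^{50}\sqrt{101}+e^{10}+20<11e^{50}.
\]
The printed denominator is $e^{50}\,\PR(N<11)>0.99e^{50}$. It would give
$|b|<12$.

\paragraph{(c) The region.}
Take $\Upsilon=\cD=\R$ and $\cG=\cF=(-a,a)$, with $L_f=M=1$, $L_m=0$ and
$m(z)=\one_{\{|z|\ge a\}}$. Use the Laplace design
$f_X(z)=\frac12e^{-|z-a-1|}$. Then $f_X(z)/f_X(0)\le e^z$, with equality for
$z\le a+1$. Since $\EV e^N=e^{1/2}$, we get
\[
 b\ge e^{a-1/2}\,\PR(a<N<a+1).
\]
With $\cE=\cG$ the bound would be $2\PR(N\ge a)/Z_\R(-1)$. This is smaller than
$b$ for large $a$, because $\PR(a<N<a+1)/\PR(N\ge a)\to1$. By continuity, the
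failure persists for small $L_m>0$.

\medskip
The literal choice $\cF=(-M/L_m,M/L_m)$ does not rescue (b) or (c). The bound
depends on $\cF$ only through $\int_\cF(L_m|z|-M)e^{L_f|z|}K(z)\de z$, and that
choice minimizes this integral.

Finally, take $m(z)=|z|$ and $f_X(z)=\frac12L_fe^{-L_f|z|}$ on $\R$, with
$L_m=1$. As $L_f\to0$, both $b$ and the bound of Theorem~\ref{theo:unbounded}
tend to $\sqrt{2/\pi}$. Hence that bound cannot be improved by a constant factor.
In particular the formula of \cite[Theorem~2]{nopg}, which is half of ours for
$\Upsilon=\R^d$, needs a factor of $2$.

\appendix
\section{Appendix}

Translating the inputs and the responses, we assume $\xvec=0$ and $m(0)=0$. Put
$r=f_X/f_X(0)$, and extend $r$ and $m$ by zero outside $\Upsilon$.

\subsection{Proof of Theorems~\ref{theo:bounded} and~\ref{theo:unbounded}}
\label{app:main}

In both theorems $K$ and $Km$ are bounded. The strong law of large numbers
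therefore applies to both sums in $\hat m_n(0)$, and $\hat m_n(0)$ converges
almost surely to the constant
\begin{equation}\label{eq:ratio}
 b=\frac{\int Kmr}{\int Kr}.
\end{equation}
The hypotheses of Theorem~\ref{theo:bounded} give, at every $\zvec\in\R^d$,
\[
 r\ge e^{-L_f|\zvec|}\one_\cD,\qquad
 |m|\,r\le e^{L_f|\zvec|}\big(L_m|\zvec|\one_\cF+M\one_{\cE\setminus\cF}\big)
          +M\one_{\R^d\setminus\cE}.
\]
Gaussian decay permits differentiation under the integral, so
$Z_\cF'(s)=\int_\cF|\zvec|e^{s|\zvec|}K$. Integrating the two inequalities
against $K$ now gives \eqref{eq:main}. In Theorem~\ref{theo:unbounded} the same
inequalities hold with $\cF=\Upsilon$ and without the terms in $M$, since $r$
vanishes outside $\Upsilon$.

For the closed forms, note that
$e^{s|\zvec|}K(\zvec)=\prod_ie^{s|z_i|}\kappa_i(z_i)$ and
$e^{su}\kappa_i(u)=e^{s^2h_i^2/2}\kappa_i(u-sh_i^2)$. Hence, for every box $\cC$,
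\[
 Z_\cC(s)=\prod_{i=1}^d\;e^{s^2h_i^2/2}\sum_\pm\int_0^{\tau_i^\pm}
 \kappa_i(u-sh_i^2)\de u=2^{-d}\prod_{i=1}^d\zeta_{\cC,i}(s).
\]
This identity and the product rule give \eqref{eq:explicit} and the closed form
in Theorem~\ref{theo:unbounded}. \qed

\paragraph{Other kernels.}
Read $Z_\cF'(s)$ as the integral above. The bounds in terms of $Z$ then hold, by
the same proof, for any bounded probability density $K$ that makes the numerator
finite and the denominator positive. Indeed, a finite numerator makes $Kmr$
integrable, so the strong law still applies. Theorem~\ref{theo:unbounded} does not
use $\int K=1$, so it also allows $h_i=\infty$, interpreted as $\kappa_i=1$. For
every product kernel, $Z_\cC$ factors over the coordinates as above.

\subsection{Proofs of the complements}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
We follow the threshold argument of \cite{dh}. The function $H$ is finite and
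continuous, its difference quotients are at most $-Z_\cD(-L_f)<0$, and
$H(0)\ge0$. So it has a unique zero $t^*\ge0$.

Let $(f_X,m)$ be admissible. Replacing $m$ by $-m$ if necessary, assume $b\ge0$.
On $\Upsilon$ we have $m\le\rho$ and $r_-\le r\le r_+$, so \eqref{eq:ratio} gives
\[
 0=\int_\Upsilon K(m-b)r\le\int_\Upsilon K(\rho-b)r\le H(b).
\]
Thus $b\le t^*$.

Conversely, $m=\rho$ is an admissible regression function. Let $r_R$ equal $r_+$
on $\{\rho>t^*,\ |\zvec|<R\}$ and $r_-$ elsewhere. The function $r_-$ is
integrable, because it lies below a multiple of an admissible design. So $r_R$ is
integrable, and since $r_R(0)=1$, normalizing it gives an admissible design. The
corresponding bias $b_R$ satisfies
\[
 b_R-t^*=\frac{\int_\Upsilon K(\rho-t^*)r_R}{\int_\Upsilon Kr_R}.
\]
As $R\to\infty$, the numerator tends to $H(t^*)=0$ by dominated convergence. The
denominator is at least $Z_\cD(-L_f)$, so $b_R\to t^*$.
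\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:twopoint}]
By \eqref{eq:ratio}, $|b|\le L_m\sum_k\EV|U_k|$, where $U$ has density
proportional to $Kf_X$. Fix $k$, write $L=L_f$ and $\kappa=\kappa_k$, and
condition on the other coordinates. Then $U_k$ has density proportional to
$\kappa w$ on the $k$th side $(-a,c)$ of $\Upsilon$, where $w(0)=1$ and $\log w$
is $L$-Lipschitz. Extend $w$ continuously by constants beyond any finite
endpoint. Let $t>0$ be the conditional mean of $|U_k|$. It suffices to prove
\begin{equation}\label{eq:oned}
 t\int_{-a}^ce^{-Lu}\kappa(u)\de u\le\int_{-a}^c|u|e^{L|u|}\kappa(u)\de u ,
\end{equation}
which says $t\le\zeta_{\Upsilon,k}'(L)/\Psi_k$. If $a<c$, reflection preserves $t$
and the right side and does not decrease the left side. So assume $a\ge c$.

On $[0,\infty)$ the functions $q_\pm(u)=w(\pm u)e^{-Lu}$ are nonincreasing, with
values in $(0,1]$. As in the proof of Chebyshev's integral inequality,
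$(u-t)q_\pm(u)\le(u-t)q_\pm(t)$. With $A(v)=\int_0^v(u-t)e^{Lu}\kappa(u)\de u$,
this gives
\begin{equation}\label{eq:halves}
 0=\int_0^a(u-t)w(-u)\kappa(u)\de u+\int_0^c(u-t)w(u)\kappa(u)\de u
 \le q_-(t)A(a)+q_+(t)A(c).
\end{equation}
The function $A$ starts at $0$, decreases strictly on $[0,t]$ and then increases.
So $A(a)<0$ would force $A(c)<0$, contradicting \eqref{eq:halves}. Hence
$A(a)\ge0$, and the first integral in \eqref{eq:halves} is at most
$q_-(t)A(a)\le A(a)$. The second is at most
$\int_0^c(ue^{Lu}-te^{-Lu})\kappa(u)\de u$. Adding these two estimates gives
\eqref{eq:oned}.
\end{proof}

\end{document}
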